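\documentclass[DIV=12]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
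\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\tn}[1]{\norm{#1}_{\mathrm{tr}}}

\title{Worst-case conditioning of solutions to the Lyapunov equation with a definite right-hand side}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasi and Hashemi bound the condition number of the solution to $AX+XA^T=-C$ when $C$ is symmetric positive definite and $A$ is strictly dissipative. We keep the assumption on $C$, drop the one on $A$, and determine the worst case up to absolute constants. Among real matrices $A$ of order $n\ge2$ with at most $p$ eigenvalues in the right half-plane, and whose Kronecker sum $I\otimes A+A\otimes I$ has condition number at most $K$, the supremum of $\kappa_2(X)/\kappa_2(C)$ is of order
\[
K\sqrt{\min\{n,\ K+p,\ K^2\}}.
\]
The optimal exponent of $K$ in a dimension-free bound, which is $1$ for dissipative matrices, is therefore $3/2$ for Hurwitz stable matrices and $2$ in general. We also give finer bounds, with matching examples, in terms of the logarithmic norm of $A$ and, for stable $A$, the hump of the matrix exponential.
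\end{abstract}

\section{The Lyapunov equation and its Kronecker sum}

Let $A\in\R^{n\times n}$, let $C\in\R^{n\times n}$ be symmetric positive definite, and let $X$ satisfy
\begin{equation}\label{eq:lyap}
AX+XA^T=-C.
\end{equation}
As a linear system in the entries of $X$, this equation has the coefficient matrix
\[
\cA=I_n\otimes A+A\otimes I_n,
\]
which we take to be nonsingular. Its smallest singular value is the separation $\sep(A,-A^T)$ of Stewart~\cite{stew73} and Varah~\cite{vara79}.

Which properties of the data keep $\kappa_2(X)=\norm{X}_2\norm{X^{-1}}_2$ small? The question comes from rounding error analysis. Higham~\cite{high93} shows that an ill-conditioned approximate solution to a Sylvester or Lyapunov equation can have a backward error far larger than its residual, and he asks for conditions that ensure a well-conditioned solution~\cite[p.~311]{high02}.

Fasi and Hashemi~\cite{faha26} give a partial answer. They show that, if $C$ is allowed to be indefinite, then $\kappa_2(X)$ cannot be bounded in terms of $\kappa_2(A)$, $\kappa_2(\cA)$, and $\kappa_2(C)$~\cite[Ex.~2]{faha26}. For positive definite $C$ they prove that
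\begin{equation}\label{eq:FH}
\kappa_2(X)\le\kappa_2(A+A^T)\,\kappa_2(C),
\end{equation}
provided that $A$ is strictly dissipative, that is, that $A+A^T$ is negative definite~\cite[Thm.~4]{faha26}. They point out that this is more restrictive than Hurwitz stability, which only places the eigenvalues of $A$ in the open left half-plane, and they exhibit stable matrices for which $\kappa_2(X)$ is large.

We determine how much of~\eqref{eq:FH} survives without dissipativity. Let $W(n,p,K)$ be the supremum of $\kappa_2(X)/\kappa_2(C)$ over all equations~\eqref{eq:lyap} of order $n$ in which $C$ is positive definite, $\kappa_2(\cA)\le K$, and $A$ has at most $p$ eigenvalues with positive real part. Our main result is that, for all $n\ge2$, $p\ge0$, and $K\ge1$,
\begin{equation}\label{eq:main}
W(n,p,K)\asymp K\sqrt{\min\{n,\ K+p,\ K^2\}}.
\end{equation}
Here and below, $\lesssim$ and $\gtrsim$ denote inequalities up to a positive absolute constant, and $\asymp$ means that both hold. In particular, every stable $A$ satisfies
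\begin{equation}\label{eq:three-halves}
\kappa_2(X)\lesssim\kappa_2(\cA)^{3/2}\,\kappa_2(C),
\end{equation}
and the exponent cannot be lowered, even if $C=I$ and $\kappa_2(A)\le2$.

The difficulty is that $\kappa_2(\cA)$ measures the Lyapunov operator in the Frobenius norm, whereas $\kappa_2(X)$ depends on its behavior in the spectral norm. Each norm has been studied in its own right. Byers and Nash~\cite{byna87} and, recently, Kressner and Vandereycken~\cite{krva26} examine the extremal matrices in the Frobenius norm. Hewer and Kenney~\cite{heke88} show that, for stable $A$, the inverse operator attains its spectral norm at the identity. Passing from one norm to the other by norm equivalence costs a factor $\sqrt n$. Bhatia, Davis, and McIntosh~\cite{bdm83} replace this factor by a constant when the coefficients are normal. For stable $A$, Van Loan's bound on the distance to instability~\cite{vanl85} and a standard semigroup argument give~\eqref{eq:three-halves} with exponent $2$; see Section~\ref{sec:simple}. We are not aware of an earlier bound with exponent $3/2$, or of examples that match~\eqref{eq:main}.

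Our upper bounds rest on the decay of the singular values of solutions whose right-hand side has rank one. Beckermann and Townsend~\cite{beto19} bound this decay by Zolotarev numbers. Baker, Embree, and Sabino~\cite{bes15} review the bounds for nonnormal coefficients and analyze their limitations, and Clou\^atre, Klippenstein, and Slevinsky~\cite{cks23} obtain further ones by lifting the equation. The usual pseudospectral bound~\cite[Eq.~(2.9)]{bes15} has a prefactor that grows with the norm of the resolvent. We avoid that loss by comparing the sum of the trailing singular values with a single singular value.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:simple} records what standard arguments give. In Section~\ref{sec:examples} we construct the extremal examples. Section~\ref{sec:bounds} proves the a priori bounds, and Section~\ref{sec:sharp} shows that the examples attain them.

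\section{Preliminaries}\label{sec:prelim}

It is convenient to allow complex coefficients. We write $\tn{Z}$ for the trace norm, which is the sum of the singular values of $Z$, and we often write $z-M$ for $zI-M$.

\begin{definition}
For $M\in\C^{n\times n}$, let $\cL_M(Z)=MZ+ZM^*$ and
\[
\delta(M)=\min_{Z\ne0}\frac{\norm{\cL_M(Z)}_F}{\norm{Z}_F},\qquad
\mu(M)=\lambda_{\max}\Bigl(\frac{M+M^*}{2}\Bigr),\qquad
H(M)=\sup_{t\ge0}\norm{e^{tM}}_2 .
\]
These are the separation, the logarithmic norm, and the hump. We denote by $p(M)$ the number of eigenvalues with positive real part, counted with multiplicity. If $\delta(M)>0$, we also set
\[
\theta(M)=1+\frac{\max\{\mu(M),0\}}{\delta(M)},\qquad
\nu(M)=\max_{\norm{u}_2=\norm{v}_2=1}\tn{\cL_M^{-1}(uv^*)} .
\]
\end{definition}

For real $A$ we have $\delta(A)=\sigma_{\min}(\cA)$. The number $\theta(M)$ measures the departure from dissipativity: it equals $1$ exactly when $M$ is dissipative, that is, when $\mu(M)\le0$. We will use the standard estimate $\norm{e^{tM}}_2\le e^{t\mu(M)}$ for $t\ge0$~\cite[Lem.~2]{faha26}.

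The adjoint of $\cL_M$ in the trace inner product is $\cL_{M^*}$, and $\delta$, $\mu$, $H$, $p$, and $\theta$ take the same values at $M$ and $M^*$. The unit ball of the trace norm is the convex hull of the matrices $uv^*$ with unit $u$ and $v$, so $\nu(M)$ is the norm of $\cL_M^{-1}$ induced by the trace norm. Since the spectral and trace norms are dual,
\begin{equation}\label{eq:duality}
\norm{\cL_M^{-1}(Z)}_2\le\nu(M^*)\norm{Z}_2 .
\end{equation}
Together with a classical bound on the eigenvalues of $X$, this reduces our task to estimating~$\nu$.

\begin{lemma}\label{lem:kappa}
If $\cA$ is nonsingular and $C$ is symmetric positive definite, then the solution to~\eqref{eq:lyap} is nonsingular and
\[
\kappa_2(X)\le\norm{A+A^T}_2\,\nu(A^T)\,\kappa_2(C).
\]
Moreover,
\begin{equation}\label{eq:by-kron}
\frac{\norm{A+A^T}_2}{\delta(A)}\le\kappa_2(\cA),\qquad \theta(A)\le1+\frac{\kappa_2(\cA)}2 .
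\end{equation}
\end{lemma}

\begin{proof}
By uniqueness, $X$ is symmetric. If $Xx=\xi x$ for a real unit vector $x$, then~\eqref{eq:lyap} gives $\xi\,x^T(A+A^T)x=-x^TCx$. Hence $\abs{\xi}\ge\lambda_{\min}(C)/\norm{A+A^T}_2$, and the first claim follows from~\eqref{eq:duality}. For any real unit vector $x$ we have $x^T(A+A^T)x=(x\otimes x)^T\cA(x\otimes x)$. Thus $2\mu(A)\le\norm{A+A^T}_2\le\norm{\cA}_2$, which gives~\eqref{eq:by-kron}.
\end{proof}

The next lemma collects known links between separation and resolvents~\cite{vanl85,vara79}.

\begin{lemma}\label{lem:resolvent}
Let $A\in\C^{n\times n}$ and $B=-A^*$. The functions $s_A(z)=\sigma_{\min}(z-A)$ and $s_B(z)=\sigma_{\min}(z-B)$ are $1$-Lipschitz and satisfy
\[
s_A(z)+s_B(z)\ge\delta(A),\qquad s_A(z)\ge\re z-\mu(A),\qquad s_B(z)\ge-\re z-\mu(A).
\]
On the imaginary axis, $s_A=s_B\ge\delta(A)/2$.
\end{lemma}

\begin{proof}
Singular values are $1$-Lipschitz in the spectral norm. For the first inequality, choose unit vectors with $\norm{(A-z)x}_2=s_A(z)$ and $\norm{y^*(B-z)}_2=s_B(z)$, and use $\cL_A(xy^*)=(A-z)xy^*-xy^*(B-z)$. The other two follow from $\norm{Zx}_2\ge\abs{\re x^*Zx}$ for unit $x$. For imaginary $z$ we have $z-B=-(z-A)^*$.
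\end{proof}

Finally, we need a form of the Cauchy--Pompeiu formula. We write $z=x+\iu y$ and $\bar\partial=(\partial_x+\iu\partial_y)/2$.

\begin{lemma}\label{lem:pompeiu}
Let $F$ be a rational matrix-valued function with $F(z)=O(\abs{z}^{-3})$ at infinity. Let $\varphi:\C\to[0,1]$ be Lipschitz and constant near each pole of $F$. Then
\[
\sum_{\lambda}\varphi(\lambda)\operatorname{Res}_{\lambda}F=-\frac1\pi\int_\C F(z)\,\bar\partial\varphi(z)\,dx\,dy,
\]
where the sum is over the poles of $F$.
\end{lemma}

\begin{proof}
For compactly supported $\varphi$, apply Stokes' theorem to $\varphi F\,dz$ outside small disks around the poles. In general, multiply $\varphi$ by a cutoff that equals $1$ for $\abs z\le R$, vanishes for $\abs z\ge2R$, and has gradient $O(1/R)$, and let $R\to\infty$.
\end{proof}

\section{Simpler bounds}\label{sec:simple}

We first record two bounds that need no new idea. The second comes from the Plancherel argument behind the Gearhart--Pr\"uss theorem; see~\cite{hesj10}, for example.

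\begin{proposition}\label{prop:simple}
Let $A\in\C^{n\times n}$ and $\delta=\delta(A)>0$. Then $\nu(A)\le\sqrt n/\delta$. If $A$ is stable, then also $\nu(A)\le4H(A)^2/\delta$.
\end{proposition}

\begin{proof}
The first bound follows from $\tn{Z}\le\sqrt n\norm{Z}_F$. If $A$ is stable, then $\cL_A^{-1}(uv^*)=-\int_0^\infty(e^{tA}u)(e^{tA}v)^*\,dt$, and the Cauchy--Schwarz inequality gives
\[
\nu(A)\le\max_{\norm u_2=1}\int_0^\infty\norm{e^{tA}u}_2^2\,dt .
\]
For $a>0$ and $\omega\in\R$ we have $(\iu\omega-A)^{-1}=\bigl(I+a(\iu\omega-A)^{-1}\bigr)(a+\iu\omega-A)^{-1}$, and by Lemma~\ref{lem:resolvent} the first factor has norm at most $1+2a/\delta$. Plancherel's theorem then yields
\begin{equation}\label{eq:GP}
\int_0^\infty\norm{e^{tA}u}_2^2\,dt\le\Bigl(1+\frac{2a}\delta\Bigr)^2\int_0^\infty e^{-2at}\norm{e^{tA}u}_2^2\,dt,
\end{equation}
and it suffices to take $a=\delta/2$.
\end{proof}

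If $A$ is dissipative, then $H(A)=1$, and Lemma~\ref{lem:kappa} gives $\kappa_2(X)\le4\kappa_2(\cA)\kappa_2(C)$. The linear growth in $\kappa_2(\cA)$ is attained by diagonal matrices.

\begin{example}\label{ex:diagonal}
Let $n\ge2$ and $K,c\ge1$. For $A=-\diag(1,K,\dots,K)$ and $C=\diag(c,1,\dots,1)$ we have $\kappa_2(\cA)=K$, $\kappa_2(C)=c$, $\theta(A)=H(A)=1$, and $\kappa_2(X)=cK$.
\end{example}

For a general stable $A$, the choice $a=2\theta(A)\delta$ in~\eqref{eq:GP} gives $\nu(A)\lesssim\theta(A)/\delta$, and hence $\kappa_2(X)\lesssim\kappa_2(\cA)^2\kappa_2(C)$. Standard arguments thus place the exponent for stable matrices between $1$ and $2$.

\section{Examples with ill-conditioned solutions}\label{sec:examples}

We look for matrices $M$ for which the solution to
\begin{equation}\label{eq:Y}
MY+YM^*=-I
\end{equation}
is much larger than $1/\delta(M)$. The following lemma turns any such matrix into a real equation with an ill-conditioned solution.

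\begin{lemma}\label{lem:real}
Let $M\in\C^{d\times d}$ satisfy $\delta(M)\ge\eta>0$, and let $Y$ solve~\eqref{eq:Y}. Let $n>2d$, $c\ge1$, and $K\ge8\norm M_2/\eta$. Then there are $A\in\R^{n\times n}$ and a diagonal positive definite $C$ with $\kappa_2(C)=c$ such that
\[
\kappa_2(A)\le2,\quad \kappa_2(\cA)\le K,\quad \theta(A)\le1+\frac{\norm M_2}{\eta},\quad p(A)=2p(M),\quad H(A)=H(M),
\]
and the solution to~\eqref{eq:lyap} satisfies $\kappa_2(X)\ge\frac34\,cK\eta\norm Y_2$.
\end{lemma}

\begin{proof}
Put $\rho=K\eta/8\ge\norm M_2$ and $A_1=M+3\iu\rho I$, and let
\[
A=\begin{bmatrix}\re A_1&-\im A_1\\ \im A_1&\re A_1\end{bmatrix}\oplus(-3\rho I_{n-2d}),\qquad
C=I_{2d}\oplus c^{-1}I_{n-2d},
\]
where real and imaginary parts are taken entrywise. A unitary similarity that fixes $C$ takes $A$ to $A_1\oplus A_2\oplus A_3$, with $A_2=\overline{A_1}$ and $A_3=-3\rho I$. It follows that the singular values of $A$ lie in $[2\rho,4\rho]$, that $\mu(A)\le\norm M_2$, and that $p(A)$ and $H(A)$ are as stated.

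In the new basis, $\cL_A$ acts on block $(j,k)$ as $Z\mapsto A_jZ+ZA_k^*$. The smallest singular value of this map is $\delta(M)$ for the blocks $(1,1)$ and $(2,2)$. It is at least $4\rho$ for the blocks $(1,2)$ and $(2,1)$, and at least $(3\sqrt2-1)\rho$ for the others. As $\eta\le2\norm M_2\le2\rho$, we obtain $\delta(A)\ge\eta$. This gives the bound on $\theta(A)$, and also $\kappa_2(\cA)\le8\rho/\eta=K$. Finally, $X$ is unitarily similar to $Y\oplus\overline Y\oplus(6\rho c)^{-1}I$, so $\kappa_2(X)\ge6\rho c\norm Y_2$.
\end{proof}

\subsection{A stable tridiagonal matrix}

A diagonal similarity with geometric weights is a familiar source of nonnormal tridiagonal matrices~\cite{trem05}. Here the weights grow only along the first few coordinates. A trajectory that starts at $e_1$ is then amplified by a factor $g$ and spreads over about $N$ directions. The trace of its Gramian records the full amplification, whereas the Frobenius norm is smaller by a factor of about $\sqrt N$.

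\begin{proposition}\label{prop:stable}
Let $N\ge1600$ be an integer and let $1\le g\le N^{1/4}$. There is a stable tridiagonal $M\in\R^{N\times N}$ such that
\[
\norm M_2\le4,\qquad H(M)\le g,\qquad \delta(M)\ge\frac1{41N},\qquad \norm Y_2\ge\frac{g^2N}4,
\]
where $Y$ solves~\eqref{eq:Y}.
\end{proposition}

\begin{proof}
Let $S$ be the skew-symmetric tridiagonal matrix with ones on the subdiagonal, and set
\[
F_0=S-\frac1NI,\qquad D=\diag(d_j),\quad d_j=\min\{2^{j-1},g\},\qquad F=DF_0D^{-1},\qquad M=F^T .
\]
The entries on the three diagonals of $F$ are bounded in modulus by $2$, $1$, and $1$, so $\norm M_2\le4$. Since $e^{tS}$ is orthogonal, $\norm{e^{tF}}_2\le ge^{-t/N}$. Hence $M$ is stable and $H(M)\le g$.

We first show that
\begin{equation}\label{eq:row}
\norm{\cL_{F_0}^{-1}(e_jy^*)}_F\le5j\sqrt N\,\norm y_2,\qquad y\in\C^N .
\end{equation}
Let $t_l=l\pi/(N+1)$. The eigenvalues of $S$ are $\iu\omega_l$ with $\omega_l=2\cos t_l$, for $l=1,\dots,N$. The $j$th entry of a corresponding unit eigenvector has squared modulus
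\[
\frac{2\sin^2(jt_l)}{N+1}\le j^2w_l,\qquad w_l=\frac{2\sin^2t_l}{N+1}.
\]
In this orthonormal eigenbasis, $\cL_{F_0}$ multiplies entry $(l,k)$ by $\iu(\omega_l-\omega_k)-2/N$. Therefore
\begin{equation}\label{eq:row-sum}
\norm{\cL_{F_0}^{-1}(e_jy^*)}_F^2\le j^2\norm y_2^2\,\max_{\omega\in\R}\sum_{l=1}^N\frac{w_l}{4/N^2+(\omega_l-\omega)^2}.
\end{equation}
Consider the indices $l$ for which $\omega_l$ lies in a given interval of length $1/N$. The first and the last have weight $w_l\le2/N$. For the others we use
\[
\omega_{l-1}-\omega_{l+1}=4\sin t_l\,\sin\frac\pi{N+1}\ge4w_l,
\]
which telescopes and bounds their total weight by $1/(2N)$. Each such interval thus carries weight at most $5/N$. Splitting the real line into these intervals on both sides of $\omega$, we bound the sum in~\eqref{eq:row-sum} by
\[
\frac{10}N\Bigl(\frac{N^2}4+\sum_{k\ge1}\frac{N^2}{k^2}\Bigr)\le25N,
\]
and~\eqref{eq:row} follows.

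Next we bound the separation. For $\norm Z_F=1$ we have $\cL_F^{-1}(Z)=D\,\cL_{F_0}^{-1}(D^{-1}ZD^{-1})\,D$. Write $D^{-1}=g^{-1}I+\diag(\gamma_j)$, where $0\le\gamma_j\le2^{1-j}$. Then
\[
D^{-1}ZD^{-1}=g^{-2}Z+\sum_j\gamma_j\,e_j\bigl(e_j^TZD^{-1}\bigr)+\sum_j\gamma_j\bigl(g^{-1}Ze_j\bigr)e_j^T,
\]
and the vectors in parentheses have norm at most $1$. We apply $\delta(F_0)=2/N$ to the first term, and~\eqref{eq:row} and its conjugate transpose to the two sums. Since $\sum_{j\ge1}j2^{1-j}=4$ and $g^2\le\sqrt N$,
\[
\norm{\cL_F^{-1}(Z)}_F\le g^2\Bigl(\frac N{2g^2}+40\sqrt N\Bigr)\le41N .
\]
Hence $\delta(M)=\delta(F)\ge1/(41N)$.

It remains to bound $Y$. The Gramian
\[
\Gamma=-\cL_{F_0}^{-1}(e_1e_1^T)=\int_0^\infty e^{-2t/N}(e^{tS}e_1)(e^{tS}e_1)^T\,dt
\]
is positive semidefinite with trace $N/2$, and $\norm\Gamma_F\le5\sqrt N$ by~\eqref{eq:row}. The number $k$ of indices with $d_j<g$ satisfies $k\le1+\frac14\log_2N\le N/400$. The corresponding diagonal entries of $\Gamma$ sum to at most $\sqrt k\norm\Gamma_F\le N/4$, so $\Tr(D\Gamma D)\ge g^2N/4$. Now $\cL_F(D\Gamma D)=-e_1e_1^T$, and $\cL_M$ is the adjoint of $\cL_F$. Therefore
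\[
Y_{11}=-\Tr\bigl(Y\cL_F(D\Gamma D)\bigr)=-\Tr\bigl(\cL_M(Y)\,D\Gamma D\bigr)=\Tr(D\Gamma D)\ge\frac{g^2N}4.\qedhere
\]
\end{proof}

With $g=N^{1/4}$, $\eta=1/(41N)$, $K=1312N$, and $c=1$, Lemma~\ref{lem:real} gives a stable equation of order $2N+1$ with $C=I$, $\kappa_2(\cA)\le K$, and $\kappa_2(X)\gtrsim K^{3/2}$.

\subsection{An unstable matrix}

If $M$ is not stable, then the spectra of $M$ and $-M^*$ can interlace over a two-dimensional region, which leaves room for $N^2$ close pairs of eigenvalues instead of $N$. We place them on two nearby lattices. The rows of the associated Cauchy matrix have norm of order $\sqrt{\log N}$, and we remove this logarithm by weighting the Haar basis.

Let $N=2^L$ with $L\ge1$. We index vectors in $\C^{N^2}$ by the grid
\[
\cG=\{a+\iu b:\ a,b\in\{0,\dots,N-1\}\},
\]
and we write $\Lambda=\diag(q)_{q\in\cG}$ and $\one$ for the vector of ones. For $0\le s\le L$, let $E_s$ be the orthogonal projector that averages a vector over each dyadic square of $2^s\times2^s$ grid points. The matrices $\Delta_s=E_s-E_{s+1}$, for $s<L$, and $\Delta_L=E_L$ are mutually orthogonal projectors that sum to $I$. Set
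\[
T=\sum_{s=0}^L2^{-s/2}\Delta_s,\qquad\text{so that}\qquad \norm T_2=1,\qquad T^{-1}=\sum_{s=0}^L2^{s/2}\Delta_s .
\]

\begin{lemma}\label{lem:haar}
There is an absolute constant $\eps\in(0,1/2]$ for which the following hold.
\begin{enumerate}
\item[(i)] $\norm{T\Lambda T^{-1}}_2\lesssim N$.
\item[(ii)] $\norm{T(\Lambda-r-\eps)^{-1}T^{-1}}_2\lesssim1$ for all $r\in\cG$.
\item[(iii)] The matrix $\Phi$ with columns $\Phi e_r=T(\Lambda-r-\eps)^{-1}\one$, for $r\in\cG$, satisfies $\norm{\Phi e_r}_2\lesssim1$ and $\tn\Phi\ge N^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $T\Lambda T^{-1}=\sum_{s,t}2^{(t-s)/2}\Delta_s\Lambda\Delta_t$. The terms with $s=t$ form a block diagonal matrix of norm at most $\norm\Lambda_2\le2N$. For $s\ne t$, let $j=\min\{s,t\}+1$, and obtain $\Lambda'$ from $\Lambda$ by replacing each $q$ with the center of its dyadic square of side $2^j$. Then $\Lambda'$ commutes with $\Delta_{j-1}$, so $\Delta_s\Lambda'\Delta_t=0$ and $\norm{\Delta_s\Lambda\Delta_t}_2\le\norm{\Lambda-\Lambda'}_2\le2^j$. These terms therefore contribute at most $2\sum_{s,t}2^{(s+t)/2}\lesssim N$, which proves~(i).

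For the moment let $\eps\in(0,1/2]$ be arbitrary, with implied constants independent of $\eps$. Fix $r\in\cG$, and define the vector $f_r$ by $f_r(r)=0$ and $f_r(q)=1/(q-r-\eps)$ for $q\ne r$. Then
\[
(\Lambda-r-\eps)^{-1}=\diag(f_r)-\eps^{-1}e_re_r^T,\qquad \abs{f_r(q)}\le\frac2{\abs{q-r}} .
\]
Every dyadic square $\Sigma$ of side $2^t$ satisfies
\begin{equation}\label{eq:square}
\sum_{q\in\Sigma}\abs{f_r(q)}^2\lesssim t+1,
\end{equation}
because the points within distance $2^t$ of $r$ contribute $O(t+1)$ and the others at most $4$. The square of $\norm{\diag(f_r)E_t}_2$ is the largest mean of $\abs{f_r}^2$ over such a square, and $\norm{e_r^TE_t}_2=2^{-t}$. Using $\Delta_t=E_t\Delta_t$, we find
\begin{equation}\label{eq:haar-res}
\norm{T(\Lambda-r-\eps)^{-1}T^{-1}}_2\le\sum_{t=0}^L2^{t/2}\norm{(\Lambda-r-\eps)^{-1}E_t}_2
\lesssim\sum_{t\ge0}2^{-t/2}\bigl(\sqrt{t+1}+\eps^{-1}\bigr)\lesssim\eps^{-1}.
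\end{equation}

We claim that $\norm{\Delta_sf_r}_2^2\lesssim s+1$. For $s=L$ this follows from~\eqref{eq:square}. For $s<L$, we bound the larger quantity $\norm{(I-E_{s+1})f_r}_2^2$ by summing over the dyadic squares of side $b=2^{s+1}$. By~\eqref{eq:square}, the square that contains $r$ and its neighbors contribute $O(s+1)$. The other squares form rings, indexed by $k\ge1$, each consisting of at most $8(k+1)$ squares at distance at least $kb$ from $r$. For $q$ and $q'$ in one of these squares,
\[
\abs{f_r(q)-f_r(q')}=\abs{q-q'}\,\abs{f_r(q)}\,\abs{f_r(q')}\lesssim\frac1{k^2b},
\]
so the square contributes $O(k^{-4})$. The sum over all rings is $O(1)$, and the claim follows.

Consequently $\norm{Tf_r}_2^2=\sum_s2^{-s}\norm{\Delta_sf_r}_2^2\le\beta^2$ for an absolute constant $\beta\ge1$. Since $\Phi e_r=Tf_r-\eps^{-1}Te_r$ and $\tn T\ge\rank\Delta_0=3N^2/4$, we have
\[
\norm{\Phi e_r}_2\le\beta+\frac1\eps,\qquad \tn\Phi\ge\Bigl(\frac3{4\eps}-\beta\Bigr)N^2 .
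\]
The choice $\eps=3/(4\beta+4)$ gives~(iii), and then~\eqref{eq:haar-res} gives~(ii).
\end{proof}

\begin{proposition}\label{prop:unstable}
There is an absolute constant $\alpha\ge1$ such that, for every power of two $N\ge2$, some complex matrix $M$ of order at most $3N^2$ satisfies
\[
\norm M_2\le\alpha N,\qquad\delta(M)\ge\frac1\alpha,\qquad\norm Y_2\ge\frac N{15},
\]
where $Y$ solves~\eqref{eq:Y}.
\end{proposition}

\begin{proof}
We start with a small block that plays the role of the weights in Proposition~\ref{prop:stable}. Let $k=L+1$, let $\Pi$ be the cyclic shift with $\Pi e_j=e_{j+1}$ for $j<k$ and $\Pi e_k=e_1$, and put
\[
D=\diag(1,2,\dots,2^{k-1}),\qquad G=4N\,D\Pi D^{-1}.
\]
Then $\norm G_2=8N$. For $\abs z\le2N$ and $\xi=z/(4N)$, we have $(G-z)^{-1}=\frac1{4N}\sum_{j\ge0}\xi^jD\Pi^{-j-1}D^{-1}$. Since $\kappa_2(D)=N$, this gives
\begin{equation}\label{eq:gain}
\norm{(G-z)^{-1}}_2\le\frac12,\qquad \abs{e_k^T(G-z)^{-1}e_1}=\frac1{4\abs{1-\xi^k}}\ge\frac15 .
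\end{equation}

With $\eps$ as in Lemma~\ref{lem:haar}, define the Sylvester operator $\cS(Z)=UZ-ZV$, where
\[
U=\begin{bmatrix}G&0\\T\one e_k^T&T\Lambda T^{-1}\end{bmatrix},\qquad V=\Lambda+\eps I .
\]
Both matrices have norm $O(N)$. The operator $\cS$ multiplies column $r$ of $Z$ by $U-z_r$, where $z_r=r+\eps$ has modulus at most $2N$, and
\[
(U-z_r)^{-1}=\begin{bmatrix}(G-z_r)^{-1}&0\\-\Phi e_r\,e_k^T(G-z_r)^{-1}&T(\Lambda-z_r)^{-1}T^{-1}\end{bmatrix}.
\]
All blocks have norm $O(1)$, so $\norm{\cS(Z)}_F\gtrsim\norm Z_F$ for every $Z$. On the other hand, the matrix $e_1\one^T/N$ has trace norm $1$, and the lower block of its image under $\cS^{-1}$ is
\[
-\frac1N\,\Phi\,\diag\bigl(e_k^T(G-z_r)^{-1}e_1\bigr)_{r\in\cG}.
\]
By~\eqref{eq:gain} and Lemma~\ref{lem:haar}(iii), this block has trace norm at least $N/5$. By duality, there are matrices $Z_0$ and $C_0$ with
\[
\cS^*(Z_0)=U^*Z_0-Z_0V^*=C_0,\qquad\norm{C_0}_2\le1,\qquad\norm{Z_0}_2\ge N/5 .
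\]

We now embed this equation in a Lyapunov equation. Let $\tau=2\max\{\norm U_2,\norm V_2\}\ge1$ and
\[
M_1=\begin{bmatrix}U^*+\tau I&0\\0&-V-\tau I\end{bmatrix},\qquad
C_1=\begin{bmatrix}2I&C_0\\C_0^*&2I\end{bmatrix}.
\]
The operator $\cL_{M_1}$ acts on the four blocks separately. On the diagonal blocks its smallest singular value is at least $\tau$. On block $(1,2)$ it acts as $\cS^*$, and on block $(2,1)$ as $Z\mapsto(\cS^*(Z^*))^*$. Hence $\delta(M_1)\gtrsim1$, and block $(1,2)$ of $Y_1=-\cL_{M_1}^{-1}(C_1)$ is $-Z_0$.

Finally, let $M=C_1^{-1/2}M_1C_1^{1/2}$, so that
\[
\cL_M(Z)=C_1^{-1/2}\,\cL_{M_1}\bigl(C_1^{1/2}ZC_1^{1/2}\bigr)\,C_1^{-1/2},\qquad Y=C_1^{-1/2}Y_1C_1^{-1/2}.
\]
The eigenvalues of $C_1$ lie in $[1,3]$. Therefore $\norm M_2\lesssim N$, $\delta(M)\ge\delta(M_1)/3$, and $\norm Y_2\ge N/15$. The order of $M$ is $2N^2+L+1\le3N^2$.
\end{proof}

\section{A priori bounds from integral representations}\label{sec:bounds}

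We now bound $\nu(A)$ for $A\in\C^{n\times n}$ with $\delta=\delta(A)>0$. Throughout this section,
\[
h=\theta(A)\,\delta=\delta+\max\{\mu(A),0\},\qquad
w=\begin{cases}\delta/4&\text{if $A$ is stable},\\ h&\text{otherwise},\end{cases}
\]
and $G_\omega=h\,(2h+\iu\omega-A)^{-1}$ for $\omega\in\R$. Since $\mu(A)\le h$, Lemma~\ref{lem:resolvent} and Plancherel's theorem give
\begin{equation}\label{eq:filter}
\norm{G_\omega}_2\le1,\qquad
\int_\R\norm{G_\omega u}_2^2\,d\omega=2\pi h^2\int_0^\infty e^{-4ht}\norm{e^{tA}u}_2^2\,dt\le\pi h\norm u_2^2 .
\end{equation}

The matrix $G_\omega$ acts as a filter that keeps a band of frequencies of width about $h$. We first show that a filtered solution with a rank-one right-hand side behaves like a matrix of rank $O(wh/\delta^2)$, and we then reassemble the solution from its filtered parts. The first step uses a smoothed form of Rosenblum's contour integral~\cite{rose56}. The integrand has rank one, so its trace norm equals its spectral norm, and the latter can be bounded in terms of the solution itself.

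\begin{lemma}\label{lem:local}
If $\cL_A(Z)$ has rank at most one, then for every $\omega\in\R$,
\[
\tn{G_\omega^2Z}\le\frac{10\sqrt{wh}}\delta\,\norm Z_F .
\]
\end{lemma}

\begin{proof}
Let $B=-A^*$ and $\zeta=2h+\iu\omega$. In the notation of Lemma~\ref{lem:resolvent}, define the $1$-Lipschitz function
\[
s(z)=\begin{cases}\re z+\delta/2&\text{if $A$ is stable},\\ \min\{s_A(z),\ \re z+h\}&\text{otherwise},\end{cases}
\]
and the set $\Omega=\{z:\delta/4\le s(z)\le3\delta/4\}$. We claim that
\begin{enumerate}
\item[(a)] $s\le0$ at the eigenvalues of $A$, while $s\ge\delta$ at the eigenvalues of $B$ and at $\zeta$;
\item[(b)] every $z\in\Omega$ satisfies $s_A(z)\ge\delta/4$, $s_B(z)\ge\delta/4$, and $\abs{\re z}\le w$.
\end{enumerate}
In the stable case, both claims hold because $s_A(z)$ and $s_B(z)$ are at least $\delta/2-\abs{\re z}$. In the other case, Lemma~\ref{lem:resolvent} gives $s_A\ge s$ and $s_B\ge\delta-s$ everywhere. It also gives $s(z)\ge\delta$ for $\re z\ge h$, and clearly $s(z)\le0$ for $\re z\le-h$. These facts imply (a) and~(b).

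Let $\varphi$ equal $1$ where $s\le\delta/4$, equal $0$ where $s\ge3\delta/4$, and be affine in $s$ in between. Then $\bar\partial\varphi$ vanishes outside $\Omega$, and $\abs{\bar\partial\varphi}=\abs{\nabla\varphi}/2\le1/\delta$ almost everywhere. Put $\psi(z)=h^2/(\zeta-z)^2$ and
\begin{equation}\label{eq:two-forms}
R(z)=(z-A)^{-1}Z-Z(z-B)^{-1}=(z-A)^{-1}\cL_A(Z)(z-B)^{-1}.
\end{equation}
By the first expression, the residues of $\psi R$ at the eigenvalues of $A$ sum to $\psi(A)Z=G_\omega^2Z$. By~(a), $\varphi=1$ near these points and $\varphi=0$ near the other poles. Lemma~\ref{lem:pompeiu} therefore gives
\begin{equation}\label{eq:area}
G_\omega^2Z=-\frac1\pi\int_\Omega\psi(z)R(z)\,\bar\partial\varphi(z)\,dx\,dy .
\end{equation}

Let $m=16wh/\delta^2$ and $r=\lfloor m\rfloor$. Let $Q$ and $P$ be the orthogonal projectors whose kernels are spanned by the $r$ leading left and right singular vectors of $Z$, respectively. If $r\ge n$, we take $Q=P=0$ and $\sigma_{r+1}(Z)=0$. Then $\norm{QZ}_2=\norm{ZP}_2=\sigma_{r+1}(Z)$. The second expression in~\eqref{eq:two-forms} shows that $QR(z)P$ has rank at most one. The first expression and~(b) then give
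\[
\tn{QR(z)P}=\norm{QR(z)P}_2\le\frac{\norm{ZP}_2}{s_A(z)}+\frac{\norm{QZ}_2}{s_B(z)}\le\frac8\delta\,\sigma_{r+1}(Z),\qquad z\in\Omega .
\]
Since $w\le h$, we also have
\[
\int_\Omega\abs\psi\,dx\,dy\le\int_{-w}^w\frac{\pi h^2}{2h-x}\,dx\le2\pi wh .
\]
Inserting both estimates in~\eqref{eq:area} and using $\sigma_{r+1}(Z)\le\norm Z_F/\sqrt{r+1}$, we obtain
\[
\tn{QG_\omega^2ZP}\le m\,\sigma_{r+1}(Z)\le\sqrt m\,\norm Z_F .
\]
The remainder $G_\omega^2Z-QG_\omega^2ZP$ has rank at most $2r$. Its Frobenius norm is at most $\norm{G_\omega^2Z}_F\le\norm Z_F$, because $Z'\mapsto QZ'P$ is an orthogonal projector in the trace inner product. Hence $\tn{G_\omega^2Z}\le(1+\sqrt2)\sqrt m\,\norm Z_F$, and $4(1+\sqrt2)<10$.
\end{proof}

\begin{proposition}\label{prop:nu}
If $A\in\C^{n\times n}$ and $\delta(A)>0$, then
\[
\delta(A)\,\nu(A)\le\min\Bigl\{164\sqrt{\theta(A)}+\sqrt{2p(A)},\ \ 324\,\theta(A)\Bigr\}.
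\]
\end{proposition}

\begin{proof}
Let $\cL_A(Z)=uv^*$ with unit vectors $u$ and $v$. Since $G_\omega$ commutes with $A$, we have $\cL_A(G_\omega ZG_\omega^*)=(G_\omega u)(G_\omega v)^*$, and hence $\norm{G_\omega ZG_\omega^*}_F\le\norm{G_\omega u}_2\norm{G_\omega v}_2/\delta$. We apply Lemma~\ref{lem:local} to $G_\omega ZG_\omega^*$ and integrate. By~\eqref{eq:filter} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:integrated}
\int_\R\tn{G_\omega^3ZG_\omega^*}\,d\omega\le\frac{10\pi h\sqrt{wh}}{\delta^2}.
\end{equation}

We have $e^{t\cL_A}(Z)=e^{tA}Ze^{tA^*}$ and $\norm{e^{tA}}_2\le e^{ht}$. Thus $(4h-\cL_A)^{-1}=\int_0^\infty e^{-4ht}e^{t\cL_A}\,dt$ has induced trace norm at most $1/(2h)$, and $\cJ=4h(4h-\cL_A)^{-1}$ has induced trace norm at most~$2$. The matrices $(2h+\iu\omega-A)^{-3}$ and $(2h+\iu\omega-A)^{-1}$ are the Fourier transforms of $\frac{t^2}2e^{t(A-2h)}$ and $e^{t(A-2h)}$ on $t\ge0$. Plancherel's theorem therefore gives
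\[
\int_\R G_\omega^3ZG_\omega^*\,d\omega=2\pi h^4\int_0^\infty\frac{t^2}2e^{-4ht}e^{tA}Ze^{tA^*}\,dt
=2\pi h^4(4h-\cL_A)^{-3}(Z)=\frac{\pi h}{32}\,\cJ^3(Z).
\]
By~\eqref{eq:integrated}, $\tn{\cJ^3(Z)}\le320\sqrt{wh}/\delta^2$. Moreover, the matrix
\[
Z-\cJ^3(Z)=-(I+\cJ+\cJ^2)(4h-\cL_A)^{-1}(uv^*)
\]
has trace norm at most $7/(2h)\le4/\delta$. We conclude that
\[
\delta\,\nu(A)\le\frac{320\sqrt{wh}}\delta+4 .
\]
The right-hand side is at most $324\,\theta(A)$ in all cases, and at most $164\sqrt{\theta(A)}$ if $A$ is stable.

Now let $p=p(A)>0$. Since $\delta>0$, no eigenvalue of $A$ lies on the imaginary axis. After a unitary similarity we may assume that
\[
A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},
\]
where $A_{11}$ has order $p$ and $A_{22}$ is stable (and absent if $p=n$). For any matrix $Z'$, block $(2,2)$ of $\cL_A(Z')$ is $\cL_{A_{22}}(Z'_{22})$. Solving with right-hand sides supported on this block shows that $\delta(A_{22})\ge\delta$. Also $\mu(A_{22})\le\mu(A)$, so $\theta(A_{22})\le\theta(A)$. The stable case now gives $\tn{Z_{22}}\le164\sqrt{\theta(A)}/\delta$. The matrix $Z-(0\oplus Z_{22})$ has rank at most $2p$ and Frobenius norm at most $1/\delta$, so its trace norm is at most $\sqrt{2p}/\delta$.
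\end{proof}

\begin{theorem}\label{thm:upper}
Let $A\in\R^{n\times n}$ be such that $\cA$ is nonsingular, and let $C$ be symmetric positive definite. Then the solution to~\eqref{eq:lyap} satisfies
\[
\kappa_2(X)\le\chi\,\frac{\norm{A+A^T}_2}{\delta(A)}\,\kappa_2(C)\le\chi\,\kappa_2(\cA)\,\kappa_2(C),
\]
where
\[
\chi=\min\Bigl\{\sqrt n,\ \ 164\sqrt{\theta(A)}+\sqrt{2p(A)},\ \ 324\,\theta(A)\Bigr\}.
\]
If $A$ is Hurwitz stable, then one can take $\chi=\min\bigl\{\sqrt n,\ 164\sqrt{\theta(A)},\ 4H(A)^2\bigr\}$.
\end{theorem}

\begin{proof}
Apply Propositions~\ref{prop:simple} and~\ref{prop:nu} to $A^T$, and use Lemma~\ref{lem:kappa}.
\end{proof}

\begin{remark}
Like~\eqref{eq:FH}, the first bound in Theorem~\ref{thm:upper} does not involve the norm of the skew-symmetric part of $A$. If $A$ is strictly dissipative, then $H(A)=1$, and $\re\Tr(Z^*\cL_A(Z))\le2\mu(A)\norm Z_F^2$ gives $\delta(A)\ge\sigma_{\min}(A+A^T)$. In that case the theorem recovers~\eqref{eq:FH} within a factor $4$.
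\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

The examples of Section~\ref{sec:examples} attain the bounds of Theorem~\ref{thm:upper}, up to an absolute constant, simultaneously in all parameters.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $c\ge1$, and $1\le\Theta\le K$. Each of the following statements holds for some $A\in\R^{n\times n}$ with $\kappa_2(\cA)\le K$ and $\theta(A)\le\Theta$, and some diagonal positive definite $C$ with $\kappa_2(C)=c$.
\begin{enumerate}
\item[(i)] For a given $H_0\ge1$, the matrix $A$ is Hurwitz stable, $H(A)\le H_0$, and
\[
\kappa_2(X)\gtrsim cK\min\bigl\{\sqrt n,\ \sqrt\Theta,\ H_0^2\bigr\}.
\]
\item[(ii)] For a given integer $p\ge0$, we have $p(A)\le p$ and
\[
\kappa_2(X)\gtrsim cK\sqrt{\min\{n,\ \Theta+p,\ \Theta^2\}} .
\]
\end{enumerate}
If $n\ge3$ and $K\ge4$, then $A$ can also be chosen with $\kappa_2(A)\le2$.
\end{theorem}

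\begin{proof}
Example~\ref{ex:diagonal} gives $\kappa_2(X)\gtrsim cK$ with $A$ stable and $\theta(A)=H(A)=1$. If $n\ge3$ and $K\ge4$, then Lemma~\ref{lem:real} with $M=[-1]$ and $\eta=2$ does the same with $\kappa_2(A)\le2$. We call these the basic examples.

For (i), let $m_1=\min\{n,\Theta\}$ and $N=\lfloor m_1/1312\rfloor$. If $N<1600$, then $m_1\lesssim1$ and the basic examples suffice. Otherwise, take $M$ from Proposition~\ref{prop:stable} with $g=\min\{H_0,N^{1/4}\}$, and let $\eta=1/(41N)$. Then $n>2N$ and $8\norm M_2/\eta\le1312N\le\Theta\le K$. Lemma~\ref{lem:real} gives a stable $A$ with $\theta(A)\le1+164N\le\Theta$, $H(A)\le H_0$, and $\kappa_2(X)\gtrsim cKg^2$, as required.

For (ii), let $m_2=\min\{n,p,\Theta^2\}$, and note that $\min\{n,\Theta+p,\Theta^2\}\le m_1+m_2$. Part~(i) with $H_0=n$ attains $cK\sqrt{m_1}$ up to a constant, so it remains to attain $cK\sqrt{m_2}$. Let $\alpha$ be as in Proposition~\ref{prop:unstable}. If $\sqrt{m_2}<16\alpha^2$, then the basic examples suffice. Otherwise, let $N\ge2$ be the largest power of two with $8\alpha^2N\le\sqrt{m_2}$. Take $M$, of order $d$, from Proposition~\ref{prop:unstable}, and let $\eta=1/\alpha$. Then
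\[
2d\le6N^2<m_2\le\min\{n,p\},\qquad \frac{8\norm M_2}\eta\le8\alpha^2N\le\Theta\le K .
\]
Lemma~\ref{lem:real} gives $A$ with $p(A)\le2d\le p$, $\theta(A)\le1+\alpha^2N\le\Theta$, and $\kappa_2(X)\gtrsim cKN\gtrsim cK\sqrt{m_2}$.
\end{proof}

\begin{corollary}\label{cor:main}
The estimate~\eqref{eq:main} holds for all $n\ge2$, $p\ge0$, and $K\ge1$. It remains true if the supremum is restricted to $C=I$.
\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $\theta(A)\le3K/2$ by~\eqref{eq:by-kron}. The lower bound is Theorem~\ref{thm:lower}(ii) with $\Theta=K$ and $c=1$.
\end{proof}

\begin{remark}
Corollary~\ref{cor:main} shows where each regime begins. For stable matrices, the factor $\sqrt n$ from norm equivalence is attained while $n\lesssim K$, and a larger order does no further harm. The bound of order $K^{3/2}$ persists with up to $O(K)$ unstable eigenvalues, and growth of order $K^2$ requires $p\gtrsim K^2$. These statements concern orders of magnitude: we have not tried to optimize the constants in Theorems~\ref{thm:upper} and~\ref{thm:lower}, and they are far apart.
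\end{remark}

\end{document}
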